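# Which Linear Operators Are Bregman Quasi-Strict Pseudocontractions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Bregman quasi-strict pseudocontractions take the function $f$ that generates the distance as given. In this paper the mapping is given, and $f$ is sought among the strongly coercive Legendre functions that are bounded, uniformly Fréchet differentiable and totally convex on bounded sets. For a bounded linear operator $T$ on a real superreflexive Banach space, such an $f$ exists if and only if $T$ has no spectrum in $(1,\infty)$ and $(I+L(I-T))^{-1}$ is power bounded for some $L>0$. In that case the pseudocontraction constant can be any number in $(0,1)$, and $f$ can be a power of an equivalent norm. A Leray–Schauder criterion is also obtained for continuous mappings on compact convex subsets of $\mathbb R^d$ whose derivative at a fixed point has no eigenvalue in $[1,\infty)$.

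*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47A35, 46B03.

*Keywords.* Bregman distance, quasi-strict pseudocontraction, Abel average, power bounded operator, renorming.

## 1. Introduction-Preliminaries

Many fixed point theorems assume that a mapping satisfies an inequality in some distance. To know the scope of such a theorem, one must know which mappings satisfy the inequality for a suitable choice of the distance. For the contraction principle this was settled by Bessaga [3]. We raise the same question for the Bregman quasi-strict pseudocontractions treated by Cho [5].

Let $E\neq\{0\}$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. A convex function $f:E\to\mathbb R$ is called *admissible* if it satisfies the hypotheses of [5, Theorem 2.1]. That is, $f$ is Legendre, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and on bounded sets $f$ is bounded, uniformly Fréchet differentiable and totally convex. Its Bregman distance is
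$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Let $C\subset E$ be closed and convex, and let $k\in[0,1)$. A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is a Bregman quasi-strict pseudocontraction for $f$ with constant $k$, or briefly an *$(f,k)$-pseudocontraction*, if
$$D_f(p,Tx)\le D_f(p,x)+kD_f(x,Tx),\qquad \forall x\in C,\ p\in F(T).\tag{1}$$
For a multi-valued mapping, (1) is required of every element of $Tx$. Expanding the distances shows that (1) is equivalent to
$$(1-k)D_f(x,Tx)\le\langle\nabla f(x)-\nabla f(Tx),x-p\rangle.\tag{2}$$

If $f$ is the square of a Hilbert norm, these are the demicontractive mappings. They are the over-relaxations of quasi-nonexpansive mappings; see [4]. In particular, a demicontractive linear operator has its spectrum in the half-plane $\operatorname{Re}z\le1$. For general $f$, projection algorithms for this class and its extensions are studied in [5, 11, 13], always with $f$ fixed in advance. We know of no earlier description of the mappings for which some $f$ exists.

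In this article we give such a description for all bounded linear operators. For such an operator $T$ we write
$$A=I-T,\qquad R_s=(I+sA)^{-1}.$$
The *Abel average* $R_s$ exists for every $s>0$ exactly when the spectrum $\sigma(T)$ misses $(1,\infty)$. The closest result in operator theory is due to Kozitsky, Shoikhet and Zemánek [8]. Under this spectral assumption, they showed that the powers of every Abel average converge in norm if and only if $\sigma(T)\subset\{\operatorname{Re}z\le1\}$ and $E=\ker A\oplus\operatorname{ran}A$. We show that, under the same spectral assumption, (1) corresponds to a much weaker property: the powers of one Abel average are bounded. Neither the half-plane condition nor a closed range is needed.

The main tools are an estimate for approximate trajectories (Lemma 1.3) and a random averaging that spreads the curvature of a norm evenly along the lines $x+sAx$ (Lemmas 1.5 and 1.6).

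Recall that $E$ is *superreflexive* if it has an equivalent uniformly convex norm. Then $E$ is reflexive, and $E^*$ and $\ell_2(E)$ are superreflexive. For a convex function $G$, put
$$\Gamma_G(x,y)=\tfrac12G(x)+\tfrac12G(y)-G\big(\tfrac{x+y}2\big).$$

**Lemma 1.1.** *(a) [12] The gradient of an admissible function is bounded and uniformly continuous on bounded sets.*

*(b) [2, 14] If $N$ is an equivalent uniformly convex and uniformly smooth norm and $r>1$, then $N^r$ is admissible.*

*(c) Let $G$ be even, convex and bounded on bounded sets, with $G(0)=0$ and $S=\{G\le1\}$ bounded. Suppose that $\inf\{\Gamma_G(x,y):x,y\in S,\ \|x-y\|\ge\varepsilon\}>0$ for each $\varepsilon>0$. Then $S$ is the unit ball of an equivalent uniformly convex norm.*

Part (c) holds because $G$ is Lipschitz on bounded sets, so the midpoint of such a pair can be dilated by a fixed factor greater than one without leaving $S$. If $f$ is admissible, total convexity shows that (c) applies to $f(x)+f(-x)-2f(0)$. Thus admissible functions exist only on superreflexive spaces, and nothing is lost by working in them.

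For a smooth norm $N$ and $u\ne0$, we have $D_N(x,u)=N(x)-\langle\nabla N(u),x\rangle$.

**Lemma 1.2.** *Let $N$ be a smooth equivalent norm and let $K,k>0$. Suppose that either $N(u)\le N(x)$, or $0<N(u)-N(x)\le KD_N(x,u)$. If $f=N^r$ with $1<r\le1+k/K$, then*
$$D_f(0,u)\le D_f(0,x)+kD_f(x,u).$$

*Proof.* Put $a=N(x)$ and $b=N(u)$. Then $D_f(0,u)-D_f(0,x)=(r-1)(b^r-a^r)$, which settles the case $b\le a$. If $b>a$, then
$$D_f(x,u)=\big[a^r-b^r-rb^{r-1}(a-b)\big]+rb^{r-1}D_N(x,u)\ge\frac{rb^{r-1}(b-a)}K\ge\frac{b^r-a^r}K .$$
The conclusion follows. □

**Lemma 1.3.** *Let $f$ be admissible, and let a bounded linear operator $T$ on $E$ be an $(f,k)$-pseudocontraction. There is $M>0$ such that every $C^2$ curve $y:[0,\infty)\to E$ with $y(t)\to0$ and $y'(t)\to0$ as $t\to\infty$ satisfies*
$$\|y(t)\|\le M\int_t^\infty\big(\|Ay(s)-y'(s)\|+\|y''(s)\|\big)\,ds,\qquad\forall t\ge0.\tag{3}$$

*Proof.* Assume $f(0)=0$ and put $U(x)=D_f(0,x)=\langle\nabla f(x),x\rangle-f(x)$. Since $D_f(z,x)\ge0$ for $z\in B_E$,
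$$U(x)\ge\|\nabla f(x)\|-\sup_{B_E}f\ge\frac{f(x)}{\|x\|}-\sup_{B_E}f .$$
Hence $U(x)\to\infty$ as $\|x\|\to\infty$. By (1) with $p=0$,
$$U(Tx)-U(x)\le D_f(x,Tx)+D_f(2Tx-x,Tx)=f(x)-2f(x-Ax)+f(x-2Ax).$$
Replace $x$ by $sx$ and integrate against $s^{-2}ds$ over $[1,2]$. This gives
$$W(x-Ax)-W(x)\le\bar f(x)-2\bar f(x-Ax)+\bar f(x-2Ax),\tag{4}$$
where
$$\bar f(x)=\int_1^2f(sx)\frac{ds}{s^2},\qquad W(x)=\int_1^2U(sx)\frac{ds}{s^2}=\tfrac12f(2x)-f(x).$$
Both functions vanish at $0$ and are Lipschitz on bounded sets. Choose $\rho>0$ with $W(x)\ge1$ for $\|x\|=\rho$. Let $\Lambda$ be a common Lipschitz constant of $\bar f$ and $W$ on $(1+2\|A\|)\rho B_E$.

It suffices to prove (3) for $t=0$ and $y\not\equiv0$. After moving the initial time to a maximum point of $\|y\|$ and multiplying $y$ by a constant, we may assume that $\|y(0)\|=\max\|y\|=\rho$. Let $J$ be the integral in (3) for $t=0$, which we may assume finite. Then $\|y'(t)\|\le J$ for all $t$. Put
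$$e(t)=\|Ay(t+2)-y'(t+2)\|+\int_t^{t+2}\|y''(s)\|\,ds,$$
so that $\int_0^\infty e\le2J$. Taylor's formula gives
$$\|y(t+2)-jAy(t+2)-y(t+2-j)\|\le je(t),\qquad j=1,2.$$
Thus (4), with $x=y(t+2)$, yields
$$W(y(t+1))-W(y(t+2))\le\bar f(y(t+2))-2\bar f(y(t+1))+\bar f(y(t))+5\Lambda e(t).$$
Integrate over $[0,t_1]$ and let $t_1\to\infty$. The differences telescope, and we get
$$1-2\Lambda J\le\int_1^2W(y(t))\,dt\le\int_0^1\big[\bar f(y(t))-\bar f(y(t+1))\big]dt+10\Lambda J\le11\Lambda J .$$
So (3) holds with $M=13\Lambda\rho$. □

The next estimate comes from the classical formula for the norms of Laguerre polynomials.

**Lemma 1.4.** *Let $\pi_i(t)=e^{-t}t^i/i!$. For all integers $i,n\ge0$,*
$$\int_0^\infty\frac{t^n}{n!}\,|\pi_i^{(2n)}(t)|\,dt\le2^n .$$

*Proof.* By the Leibniz rule, $Q=t^{2n}\pi_i^{(2n)}/\pi_i$ is a monic polynomial of degree $2n$, and $Q^{(a)}(0)=0$ for $a<2n-i$. Also $\pi_i^{(b)}(0)=0$ for $b<i$. Hence $Q^{(a)}(0)\pi_i^{(b)}(0)=0$ whenever $a+b=2n-1$. Integration by parts now gives
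$$\int_0^\infty t^{2n}\frac{(\pi_i^{(2n)})^2}{\pi_i}\,dt=\int_0^\infty Q\pi_i^{(2n)}dt=\int_0^\infty Q^{(2n)}\pi_i\,dt=(2n)! .$$
By the Cauchy–Schwarz inequality, the integral in the statement is at most $\sqrt{(2n)!}/n!\le2^n$. □

We now construct the averaging. Let $\xi_1,\xi_2,\dots$ be independent real random variables with density $e^{-|t|}/2$. For an operator $B$ with $\|B\|\le1/8$, put
$$\Phi_B=\exp\Big(\sum_{j\ge1}\xi_jB^j\Big).$$
The series converges almost surely, and $\mathbb E\|\Phi_B^{\pm1}\|^3\le\prod_j(1-3\cdot8^{-j})^{-1}<\infty$. Let $\mathcal G$ be the class of convex $C^3$ functions on $E$ whose derivatives of orders one, two and three are bounded. For such functions, the moment bound justifies the differentiations under the expectation made below.

**Lemma 1.5.** *Let $\|B\|\le1/8$, $g\in\mathcal G$ and $y\in E$. Then $\varphi(s)=\mathbb E\,g(\Phi_B(y+sBy))$ satisfies*
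$$\tfrac18\varphi''(0)\le\varphi''(s)\le8\varphi''(0),\qquad|s|\le1/20 .$$

*Proof.* Write $\Phi=\Phi_B$. For $z\in E$, and for $a,b$ in the closed algebra generated by $B$, define
$$H_z(a,b)=\mathbb E\,g''(\Phi z)(\Phi az,\Phi bz).$$
This is a bounded, symmetric, positive semidefinite form. Put $H=H_y$ and $|a|=H(a,a)^{1/2}$.

Let $c=\sum_{j\ge1}c_jB^j$ with $\kappa=\sum|c_j|<\infty$. The law of $(\xi_j+c_j)_j$ lies between $e^{-\kappa}$ and $e^\kappa$ times the law of $(\xi_j)_j$. Indeed, this holds on cylinder sets by comparison of densities, and hence on all Borel sets. As the operators commute, it follows that
$$e^{-\kappa}H(a,a)\le H_{e^cy}(a,a)\le e^\kappa H(a,a).\tag{5}$$
Put $\partial_cH(a,b)=\frac d{dt}\big|_{t=0}H_{e^{tc}y}(a,b)$. If $c$ is a power of $B$, then (5) gives $|\partial_cH(a,a)|\le|a|^2$. By polarization,
$$|\partial_cH(a,b)|\le|a|\,|b|.\tag{6}$$
On the other hand, direct differentiation gives
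$$\partial_cH(a,b)=\mathbb E\,g'''(\Phi y)(\Phi ay,\Phi by,\Phi cy)+H(ac,b)+H(a,bc).$$
So $\partial_cH(a,b)+H(c,ab)$ is symmetric in $a,b,c$, and therefore
$$H(c,ab)=H(a,bc)+\partial_aH(b,c)-\partial_cH(a,b).$$
Take $a=B$, $b=B^j$ and $c=B^{j+1}$, and write $h_j=|B^j|$. By (6),
$$h_{j+1}^2\le h_1h_{2j+1}+h_jh_{j+1}+h_1h_j,\qquad j\ge1.\tag{7}$$
The number $\mu=\sup_j2^{-j}h_j$ is finite because $H$ is bounded. Dividing (7) by $4^{j+1}$, we find
$$(2^{-j-1}h_{j+1})^2\le h_1\mu+\mu^2/2 .$$
The same bound holds for $(h_1/2)^2$. Hence $\mu\le2h_1$, that is, $h_j\le2^{j+1}h_1$ for all $j$.

Let $|s|\le1/20$ and $B_s=B(I+sB)^{-1}$. Then
$$|B_s-B|\le\sum_{j\ge2}|s|^{j-1}2^{j+1}h_1\le h_1/2,$$
so $h_1^2/4\le H(B_s,B_s)\le9h_1^2/4$. Moreover, $\varphi''(0)=h_1^2$ and $\varphi''(s)=H_{(I+sB)y}(B_s,B_s)$. Applying (5) to the series $c=\log(I+sB)$, for which $\kappa\le\log2$, completes the proof. □

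We use square brackets for divided differences.

**Lemma 1.6.** *Let $A$ be a bounded operator such that $I+sA$ is invertible for all $s$ in a compact interval $\mathcal J$. There are a constant $M_1$ and a random invertible operator $\Phi$, commuting with $A$ and satisfying $\mathbb E\|\Phi\|<\infty$, with the following property. For every equivalent norm $g$ and every $x\in E$, the function $\varphi(s)=\mathbb E\,g(\Phi(x+sAx))$ satisfies*
$$\varphi[s_0,s_1,s_2]\le M_1\,\varphi[t_0,t_1,t_2]\tag{8}$$
*whenever $s_0<s_1<s_2$ and $t_0<t_1<t_2$ belong to $\mathcal J$.*

*Proof.* Choose $\beta>0$ with $\beta\|A(I+sA)^{-1}\|\le1/8$ on $\mathcal J$. Take a partition $u_1<\dots<u_m$ of $\mathcal J$ of mesh at most $\beta/20$. Put $B_i=\beta A(I+u_iA)^{-1}$ and $\Phi=\Phi_{B_1}\cdots\Phi_{B_m}$, with independent factors. The factors commute with each other and with $A$.

First let $g\in\mathcal G$. For $y=x+u_iAx$ we have $y+sB_iy=x+(u_i+\beta s)Ax$. Condition on the product $\Psi$ of the factors other than $\Phi_{B_i}$, apply Lemma 1.5 to $g\circ\Psi\in\mathcal G$, and take expectations. We obtain
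$$\tfrac18\varphi''(u_i)\le\varphi''(s)\le8\varphi''(u_i),\qquad|s-u_i|\le\beta/20 .$$
Hence $\varphi''(s)\le8^{m+1}\varphi''(t)$ for all $s,t\in\mathcal J$. The mean value theorem for divided differences gives (8) with $M_1=8^{m+1}$.

Now let $g$ be a norm. For fixed $x$, all the vectors $\Phi(x+sAx)$ lie in one separable subspace $Y$. Choose $\ell_i\in E^*$ with $|\ell_i|\le g$ and $\sup_i\ell_i=g$ on $Y$. The functions $g_n=n^{-1}\log\sum_{i\le n}e^{n\ell_i}$ belong to $\mathcal G$, satisfy $|g_n|\le g+1$, and converge to $g$ on $Y$. So (8) passes to the limit by dominated convergence. □

Finally, we need an auxiliary renorming, which supplies the norm to be averaged. Statements of this kind are known for bounded groups [1] and for the projections of a Schauder basis [6]. In the proof, Step 2 follows Lancien's method [9], and Step 3 is a version of Asplund averaging in the manner of [7].

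**Lemma 1.7.** *A power bounded operator $R$ on a superreflexive space has norm at most one for some equivalent uniformly convex and uniformly smooth norm.*

*Proof.* Passing to the norm $\sup_{n\ge0}\|R^nx\|$, we assume that $\|R\|\le1$. Fix $\varepsilon\in(0,1]$. Put $K_0=B_E$ and
$$K_{j+1}=\operatorname{conv}\Big\{R^n\frac{u+v}2:\ n\ge0,\ u,v\in K_j,\ \|u-v\|\ge\varepsilon\Big\}.$$
These are symmetric, convex, $R$-invariant subsets of $B_E$.

*Step 1. Some $K_m$ is empty.* Suppose not. Take $m$ large and $x_0\in K_m$, put $\tau_0=0$, and define a random process of $m$ steps as follows. Given $x_{i-1}\in K_{m-i+1}$, write it as a finite convex combination
$$x_{i-1}=\sum_a\lambda_aR^{n_a}\frac{u_a^++u_a^-}2,\qquad u_a^\pm\in K_{m-i},\quad\|u_a^+-u_a^-\|\ge\varepsilon .$$
Choose unit functionals $v_a^*$ with $\langle v_a^*,u_a^+-u_a^-\rangle\ge\varepsilon$. Draw $a$ with probability $\lambda_a$, and then draw an independent fair sign. Set
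$$x_i=u_a^\pm,\qquad\ell_i=\pm v_a^*,\qquad\tau_i=\tau_{i-1}+n_a .$$
Given the first $i$ steps, $R^{\tau_m-\tau_i}x_m$ has conditional expectation $x_i$. Hence
$$\mathbb E\langle\ell_i,R^{\tau_m-\tau_i}x_m\rangle\ge\varepsilon/2.\tag{9}$$

Let $\mathbb P_j$ be the law of two runs $\omega,\omega'$ that share their first $j$ steps and then continue independently. Primes refer to the second run. Put $\eta=\varepsilon/8$ and $q(j,i)=\mathbb P_j(\tau_i\le\tau_m')$ for $1\le j<i\le m$. Fix $d$. If $m$ is large enough, Ramsey's theorem gives $2^d+1$ indices on whose pairs $q$ varies by at most $\eta^2$. Let $i_*$ be the largest of them, let $S$ be the set of the others, and put $\theta=\tau_{i_*}$.

For $j\in S$, let $w_j(\omega')=\mathbb P_j(\theta\le\tau_m'\mid\omega')$. Since $\theta\le\tau_m$, this is at least the value at $\tau_m'$ of the distribution function of $\tau_m$, conditioned on the first $j$ steps. Consequently $\mathbb P(w_j<\eta)\le\eta$. For $i,j\in S$, define functions of $\omega$ by
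$$\phi_i=(R^*)^{\theta-\tau_i}\ell_i,\qquad z_j=\mathbb E_j\Big[\frac{\mathbf 1_{\{\theta\le\tau_m'\}}\,R^{\tau_m'-\theta}x_m'}{\max(w_j(\omega'),\eta)}\ \Big|\ \omega\Big].$$
Then $\|\phi_i\|\le1$, $\|z_j\|\le1/\eta$, and
$$\mathbb E\langle\phi_i,z_j\rangle=\mathbb E_j\,\frac{\mathbf 1_{\{\theta\le\tau_m'\}}\langle\ell_i,R^{\tau_m'-\tau_i}x_m'\rangle}{\max(w_j(\omega'),\eta)}.\tag{10}$$

If $i\le j$, then $\ell_i=\ell_i'$ and $\tau_i=\tau_i'$. Conditioning on $\omega'$ turns (10) into the expectation in (9) with the extra factor $\min(1,w_j/\eta)$. So (10) is at least $\varepsilon/2-\eta=3\varepsilon/8$.

If $i>j$, replace the indicator in (10) by that of $\{\tau_i\le\tau_m'\}$. This changes the expectation by at most $(q(j,i)-q(j,i_*))/\eta\le\eta$. The new expectation is zero, because the sign drawn at step $i$ of $\omega$ is independent of $\omega'$ and of all earlier draws. So (10) is at most $\varepsilon/8$.

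Thus, for each $i\in S$, the convex hulls of $\{z_j:j<i\}$ and $\{z_j:j\ge i\}$ are at distance at least $\varepsilon/4$ in $L_2(E)$. The probability space is finite, so $L_2(E)$ embeds isometrically in $\ell_2(E)$. The averages of the $z_j$ over the dyadic blocks of $S$ now form a binary tree of depth $d$ in the ball of radius $1/\eta$ of $\ell_2(E)$. Each node is the midpoint of two children at distance at least $\varepsilon/4$. The mean of the square of an equivalent uniformly convex norm grows by a fixed amount from each level to the next. This is impossible for large $d$.

*Step 2. A uniformly convex norm.* Let $m$ be the first index with $K_m=\emptyset$. Put $d_j=\operatorname{dist}(\cdot,K_j)$ and $G_\varepsilon=m^{-1}\sum_{j<m}d_j^2$. This function is even and convex, and $0\le G_\varepsilon(Rx)\le G_\varepsilon(x)\le\|x\|^2$.

Let $x,y\in B_E$ with $\|x-y\|\ge3\varepsilon$, and put $a_j=(d_j(x)^2+d_j(y)^2)/2$. Then $a_0=0$. If $a_j<\varepsilon^2$, almost nearest points to $x$ and $y$ in $K_j$ are at distance at least $\varepsilon$. In that case $K_{j+1}\ne\emptyset$ and $d_{j+1}(\frac{x+y}2)^2\le a_j$, whence
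$$a_{j+1}\le a_j+\Gamma_{d_{j+1}^2}(x,y).$$
If $\Gamma_{G_\varepsilon}(x,y)<\varepsilon^2/m$, induction would give $K_m\ne\emptyset$. So $\Gamma_{G_\varepsilon}(x,y)\ge\varepsilon^2/m$. Lemma 1.1(c), applied to $\|\cdot\|^2+\sum_{n\ge1}2^{-n}G_{1/n}$, gives a uniformly convex norm $N_c$ whose unit ball is $R$-invariant.

*Step 3. Uniform smoothness.* Apply Steps 1 and 2 to $R^*$ and dualize. This gives a uniformly smooth norm $N_s$ whose unit ball is $R$-invariant. Put
$$N_n(x)^2=\inf_y\{N_c(x-y)^2+nN_s(y)^2\},\qquad g^2=\sum_{n\ge1}2^{-n}N_n^2 .$$
Then $g$ is an equivalent norm and $g(Rx)\le g(x)$. The dual norm of $N_n$ is $((N_c^*)^2+(N_s^*)^2/n)^{1/2}$, which is uniformly convex. So $N_n$ is uniformly smooth, and $N_n\to N_c$ uniformly on bounded sets.

As $N_n\le N_c$, the series $\sum2^{-n}\nabla(N_n^2)$ converges uniformly on bounded sets. Hence $g$ is uniformly smooth. If $\Gamma_{g^2}(x_i,y_i)\to0$ along bounded sequences, the same holds for each $N_n^2$, and therefore for $N_c^2$. Then $x_i-y_i\to0$. Hence $g$ is uniformly convex. □

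## 2. Main results

**Theorem 2.1.** *Let $E$ be a real superreflexive Banach space and let $T$ be a bounded linear operator on $E$. The following statements are equivalent.*

*(i) $T$ is an $(f,k)$-pseudocontraction for some admissible $f$ and some $k\in[0,1)$.*

*(ii) $\sigma(T)\cap(1,\infty)=\emptyset$, and $R_L=(I+L(I-T))^{-1}$ is power bounded for some $L>0$.*

*(iii) For every $k\in(0,1)$, there are $r>1$ and an equivalent uniformly convex and uniformly smooth norm $|\cdot|$ such that $T$ is an $(f,k)$-pseudocontraction for $f=|\cdot|^r$.*

*If they hold, then $R_L$ is power bounded for all sufficiently large $L$.*

*Proof.* Lemma 1.1(b) shows that (iii) implies (i).

Assume (i), with $f(0)=0$. We first show that no $\lambda>1$ is an approximate eigenvalue. Suppose that $\|x_n\|=1$ and $Tx_n-\lambda x_n\to0$. Put $\psi_n(s)=\langle\nabla f(sx_n),x_n\rangle$. Apply (2) with $p=0$ and $x=sx_n$, and use Lemma 1.1(a). For each $s>0$, we get $\psi_n(\lambda s)\le\psi_n(s)+o(1)$ as $n\to\infty$. Therefore
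$$\limsup_{n\to\infty}\psi_n(\lambda^j)\le\sup_n\psi_n(1)<\infty,\qquad\forall j\ge1 .$$
This contradicts strong coercivity, since $\psi_n(s)\ge f(sx_n)/s$. If $\sigma(T)$ met $(1,\infty)$, its largest real point would be a boundary point of the spectrum, and hence an approximate eigenvalue. So $\sigma(T)\cap(1,\infty)=\emptyset$.

Next, let $M$ be the constant of Lemma 1.3. Take any $L\ge4M$ and write $R=R_L$. Fix $m\ge0$ and a unit vector $x$, and put
$$y(t)=\sum_{i=0}^m\pi_i(t/L)R^{m+1-i}x,\qquad\gamma(t)=L^{-1}\pi_m(t/L).$$
We have $LAR=I-R$ and $\pi_i'=\pi_{i-1}-\pi_i$, where $\pi_{-1}=0$. It follows that
$$y(0)=R^{m+1}x,\qquad Ay(t)-y'(t)=\gamma(t)x .$$
All derivatives of $y$ tend to zero at infinity. Lemma 1.3, applied to $y^{(2n)}$, gives
$$\|y^{(2n)}(t)\|\le M\int_t^\infty\big(|\gamma^{(2n)}(s)|+\|y^{(2n+2)}(s)\|\big)\,ds .$$
Iterating this inequality and using Fubini's theorem, we obtain, for every $j\ge0$,
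$$\|y(0)\|\le\sum_{n=0}^jM^{n+1}\int_0^\infty\frac{t^n}{n!}|\gamma^{(2n)}(t)|\,dt+M^{j+1}\int_0^\infty\frac{t^j}{j!}\|y^{(2j+2)}(t)\|\,dt.\tag{11}$$
By Lemma 1.4 and a change of variable, the $n$th term of the sum is at most $M(2M/L)^n$. Moreover, $y''(t)=\sum_{i\le m}\pi_i(t/L)z_i$ for certain vectors $z_i$. So the last term of (11) is at most $ML(2M/L)^j\sum_i\|z_i\|$, which tends to zero as $j\to\infty$. Hence
$$\|R_L^{m+1}\|\le2M,\qquad\forall m\ge0,\ L\ge4M .$$
This proves (ii) and the final assertion.

Now assume (ii). By Lemma 1.7, there is an equivalent uniformly convex and uniformly smooth norm $g$ with $g(R_Lx)\le g(x)$. Choose $\delta\in(0,1)$ such that $I+sA$ is invertible for all $s\in[-\delta,L]$. Let $\Phi$ and $M_1$ be given by Lemma 1.6 for this interval, and put
$$N(x)=\mathbb E\,g(\Phi x).$$
This is an equivalent norm. Since $\Phi$ commutes with $R_L$, we have $N(R_Lx)\le N(x)$.

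We check that $N$ is uniformly smooth. Let $\chi(t)$ be the modulus of smoothness of $g$ divided by $t$. It is nondecreasing, is at most one, and tends to zero with $t$. If $g(x)=g(h)=1$ and operator norms are taken for $g$, then
$$N(x+th)+N(x-th)-2N(x)\le2t\,\mathbb E\big[\|\Phi\|\,\chi(t\|\Phi\|\|\Phi^{-1}\|)\big].$$
The right side is $o(t)$ by dominated convergence.

To check uniform convexity, let $N(x_n)=N(y_n)=1$ and $N(x_n+y_n)\to2$. The nonnegative variables $g(\Phi x_n)+g(\Phi y_n)-g(\Phi(x_n+y_n))$ tend to zero in mean, and so almost surely along a subsequence. Fix one value of $\Phi$ for which this happens. As $g\circ\Phi$ is an equivalent uniformly convex norm, $x_n-t_ny_n\to0$ along the subsequence, where $t_n=g(\Phi x_n)/g(\Phi y_n)$. The normalization forces $t_n\to1$. The argument applies to every subsequence, so $x_n-y_n\to0$.

We next prove that there is $K>0$ with
$$N(Tx)-N(x)\le KD_N(x,Tx)\qquad\text{whenever }Tx\ne0.\tag{12}$$
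Put $\Delta=D_N(x,Tx)$ and
$$\varphi(s)=N(x+sAx),\qquad\psi(s)=\varphi(s)-\varphi(-1)-(s+1)\varphi'(-1).$$
Then $\psi(0)=\Delta$, and convexity gives $0\le\psi\le\Delta$ on $[-1,0]$. Also $\varphi(L)=N(R_L^{-1}x)\ge\varphi(0)$, so $\varphi[0,L]\ge0$. The functions $\varphi$ and $\psi$ have the same second divided differences. Using (8), we find
$$\begin{aligned}
N(Tx)-N(x)&\le-\varphi'(-1)\le\psi[0,L]\\
&=\psi[-\delta,0]+(L+\delta)\,\psi[-\delta,0,L]\\
&\le\Delta/\delta+(L+\delta)M_1\,\psi[-\delta,-\delta/2,0]\\
&\le\big(\delta^{-1}+4(L+\delta)M_1\delta^{-2}\big)\Delta .
\end{aligned}$$
This is (12). Given $k\in(0,1)$, put $r=1+k/K$ and $f_0=N^r$. Lemma 1.2 yields
$$D_{f_0}(0,Tx)\le D_{f_0}(0,x)+kD_{f_0}(x,Tx),\qquad\forall x\in E.\tag{13}$$

It remains to deal with the nonzero fixed points. Since $I-R_L=LAR_L$, the mean ergodic theorem for the power bounded operator $R_L$ on the reflexive space $E$ gives
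$$E=F(T)\oplus\overline{\operatorname{ran}A}.\tag{14}$$
Let $P$ be the projection onto the first summand and let $Q=I-P$. Then $PT=TP=P$. Put
$$f(x)=|x|^r=N(Px)^r+N(Qx)^r .$$
The norm $|\cdot|$ is an $\ell_r$-sum of two uniformly convex and uniformly smooth norms, so it has both properties. For $p\in F(T)$,
$$D_f(p,Tx)-D_f(p,x)=D_{f_0}(0,TQx)-D_{f_0}(0,Qx),$$
and $D_f(x,Tx)=D_{f_0}(Qx,TQx)$. Thus (1) follows from (13), and (iii) holds. □

If the range of $I-T$ is closed, the criterion becomes algebraic.

**Corollary 2.2.** *In Theorem 2.1, suppose that $\operatorname{ran}A$ is closed. Then (i) holds if and only if $\sigma(T)\cap(1,\infty)=\emptyset$ and $E=\ker A\oplus\operatorname{ran}A$. In particular, a real square matrix satisfies (i) if and only if it has no real eigenvalue greater than $1$ and no nontrivial Jordan block at $1$.*

*Proof.* Necessity follows from (ii) and (14). Conversely, $A$ is invertible on $\operatorname{ran}A$, so the restriction of $R_L$ to that subspace tends to zero in norm as $L\to\infty$. On $\ker A$ we have $R_L=I$. □

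For example, let $T$ be four times the rotation of the Euclidean plane through $\pi/3$. Lemma 1.2 applies with $K=6$, so (1) holds with $k=1/2$ and $f(x)=\|x\|^{13/12}$. The eigenvalues of $T$ are $2\pm2\sqrt3\,i$. Hence every relaxation $(1-t)I+tT$ with $t>0$ is expanding, and $T$ is not demicontractive for any inner product.

Without a closed range, the behaviour near the point $1$ matters.

**Corollary 2.3.** *(a) A normal operator on a complex Hilbert space, regarded as a real space, satisfies (i) if and only if its spectrum misses both $(1,\infty)$ and some disc $\{z:|z-1-\rho|<\rho\}$ with $\rho>0$.*

*(b) Let $Vh(t)=\int_0^th(s)\,ds$ on $L_p(0,1)$, where $1<p<\infty$. Then $I-V$ satisfies (i) if and only if $p=2$, although its spectrum is $\{1\}$ for every $p$.*

*Proof.* For (a), use $\|R_L^n\|=\max_{z\in\sigma(T)}|1+L(1-z)|^{-n}$ and put $\rho=1/L$.

For (b), we use the theorem of [10] that $I-V$ is power bounded on $L_p(0,1)$ if and only if $p=2$. As is well known, multiplication by $e^{Lt}$ makes $R_L=(I+LV)^{-1}$ similar to $I-LV$. So (ii) holds for $p=2$ with $L=1$. Conversely, (i) implies that $I-LV$ is power bounded for some $L\ge1$. After rescaling, $I-V$ is power bounded on $L_p(0,L)$, and hence on its quotient $L_p(0,1)$. Thus $p=2$. □

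Theorem 2.1 also shows that the fixed points of a linear mapping in this class can be found by an iteration that does not involve $f$.

**Corollary 2.4.** *If $T$ satisfies the conditions of Theorem 2.1, then for all sufficiently large $s$ and all $x\in E$, the sequence $R_s^nx$ converges strongly to the component of $x$ in $F(T)$ given by (14).*

*Proof.* Let $L$ be as in (ii), let $s>L$, and put $\theta=L/s$. Then
$$R_s=\theta R_L(I-(1-\theta)R_L)^{-1}=\sum_{j\ge1}\theta(1-\theta)^{j-1}R_L^j .$$
So $R_s^n=\sum_j\nu_n(j)R_L^j$, where $\nu_n$ is a negative binomial distribution. In particular, $R_s$ is power bounded. Since $\nu_n$ is unimodal,
$$\|R_s^n(I-R_L)\|\le2\max_j\nu_n(j)\,\sup_j\|R_L^j\|\to0 .$$
Thus $R_s^n\to0$ strongly on $\overline{\operatorname{ran}A}$, while $R_s$ is the identity on $F(T)$. □

The algorithm of [5] treats possibly uncountable families of mappings, which must share one function $f$. For the following families this is no additional restriction.

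**Corollary 2.5.** *Let $\mathcal T$ be a norm compact set of bounded linear operators on a superreflexive space. Suppose that each $T\in\mathcal T$ satisfies (i) and that $I-T$ is invertible. Then, for each $k\in(0,1)$, there is one admissible $f$ for which all members of $\mathcal T$ are $(f,k)$-pseudocontractions.*

*Proof.* Let $N$ be any equivalent uniformly convex and uniformly smooth norm. We claim that $D_N(x,Tx)$ is bounded away from zero for $T\in\mathcal T$ and $N(Tx)\ge N(x)=1$. Otherwise, there are such $T_n$ and $x_n$ with $\langle\nabla N(T_nx_n),x_n\rangle\to1$. By uniform convexity, $x_n-T_nx_n/N(T_nx_n)\to0$. Along a subsequence, $T_n\to T\in\mathcal T$ and $N(T_nx_n)\to\lambda\ge1$. Then $\lambda\in\sigma(T)$, which contradicts (ii) or the invertibility of $I-T$.

As $\mathcal T$ is bounded, the claim and homogeneity show that Lemma 1.2 applies to all pairs $(x,Tx)$ with one constant $K$. □

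A similar argument gives a criterion for nonlinear mappings.

**Proposition 2.6.** *Let $C\subset\mathbb R^d$ be compact and convex, and let $T:C\to C$ be continuous with a fixed point $p$. Suppose that $Tx=p+S(x-p)+o(\|x-p\|)$, where the matrix $S$ has no eigenvalue in $[1,\infty)$. Then $T$ is an $(f,k)$-pseudocontraction for some admissible $f$ and some $k\in[0,1)$ if and only if it satisfies the Leray–Schauder condition*
$$Tx-p\ne\lambda(x-p),\qquad\forall x\in C\setminus\{p\},\ \lambda\ge1.\tag{15}$$
*In that case every $k\in(0,1)$ is possible, with $f(x)=\|x-p\|_2^r$ for a suitable $r>1$.*

*Proof.* Take $p=0$ and let $N$ be the Euclidean norm. Suppose that (1) holds. If $Tx=\lambda x$ with $x\ne0$ and $\lambda>1$, strict monotonicity of $\nabla f$ makes the right side of (2) negative, which is impossible. The set $F(T)$ is convex [5, Lemma 1.7], and $0$ is isolated in it because $I-S$ is invertible. So $F(T)=\{0\}$, and (15) follows.

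Conversely, assume (15). Then $F(T)=\{0\}$, and the ratio $N(Tx)/N(x)$ is bounded on $C\setminus\{0\}$. By Lemma 1.2, it suffices to bound $D_N(x,Tx)/N(x)=1-\cos\angle(x,Tx)$ away from zero where $N(Tx)>N(x)$. If this fails, compactness gives a sequence with
$$x_n\to x,\qquad x_n/N(x_n)\to v,\qquad Tx_n/N(x_n)\to\lambda v,\qquad\lambda\ge1 .$$
Then $Tx=\lambda x$ if $x\ne0$, and $Sv=\lambda v$ if $x=0$. Both cases are excluded. □

**Remark 2.7.** Once $f$ is allowed to vary, the class of linear $(f,k)$-pseudocontractions is the same for all $k\in(0,1)$. The value $k=0$ is different. It forces $T$ to be power bounded, by the coercivity of $D_f(0,\cdot)$ and the uniform boundedness principle, whereas every positive $k$ admits expanding operators. Theorem 2.1 covers all bounded linear operators. For nonlinear mappings we have proved only Proposition 2.6, in which $f$ depends on the fixed point. Nonlinear mappings with larger fixed point sets are not classified here.
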